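# Closed-Loop Newton-like Inertial Algorithms for Monotone Inclusions: One Feedback Law for Every Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space we consider a solvable inclusion $0\in Bx+Fx$, where $B$ is maximally monotone and $F$ is monotone and continuous. The operator $F$ is known through local monotone models whose error at distance $\rho$ is at most $\rho\,\omega(\rho)$, with $\omega$ nondecreasing and unknown. We discretize a Newton-like inertial system and set its Yosida index by a halving and doubling feedback. The iterates converge weakly to a solution. For every $\omega$, the number of trial steps needed to reach a given residual is at most an absolute constant times the deterministic, dimension-free minimax complexity for $\omega$, plus a logarithmic term. The proof builds a hard problem out of the steps that the algorithm rejects. For equations with a Lipschitz Jacobian, this gives the last-iterate rate $o(N^{-5/2})$, with one linear system per trial and no knowledge of any constant. For models that are exact on balls, we find the sharp complexity in an explicit range of accuracies. We also prove the corresponding optimality theorem for convex minimization.

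## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and we wish to solve

$$0\in Ax,\qquad A=B+F. \tag{1}$$

Here $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone, $F:\mathcal H\to\mathcal H$ is monotone and continuous, and $S=A^{-1}(0)$ is nonempty. Such sums are maximally monotone [5]. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_{\lambda A})/\lambda$.

Attouch and László [2] studied the system

$$\ddot x+\frac\alpha t\dot x+\beta\frac d{dt}A_{\lambda(t)}(x)+A_{\lambda(t)}(x)=0,$$

with $\lambda(t)$ prescribed in advance. They ended by asking for dynamics and algorithms in which $\lambda$ is a feedback of the state or the velocity. We answer the algorithmic part of this question and determine how much such a feedback can achieve.

If exact resolvents were free, one would simply take $\lambda$ huge, since $\|A_\lambda x\|\le\operatorname{dist}(x,S)/\lambda$. What limits $\lambda$ is that the resolvent is computed from a local approximation of the operator. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. An **$\omega$-model** of $F$ at $y$ is a monotone continuous map $F_y:\mathcal H\to\mathcal H$ with

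$$\|F(x)-F_y(x)\|\le\omega(\|x-y\|)\,\|x-y\|\qquad\text{for all }x\in\mathcal H. \tag{2}$$

This covers the following situations.

- **First order.** If $F$ is $L$-Lipschitz, take $F_y\equiv F(y)$ and $\omega\equiv L$.
- **Newton.** Take $F_y(x)=F(y)+F'(y)(x-y)$, and let $\omega$ be a modulus of continuity of $F'$. If $F'(y)$ is replaced by a monotone linear operator within distance $\kappa$ of it, add $\kappa$ to $\omega$.
- **Order $p$.** If $D^{p-1}F$ is $L$-Lipschitz, add $\frac L{(p-1)!}\|x-y\|^{p-1}(x-y)$ to the Taylor polynomial of degree $p-1$. The result is monotone, with $\omega(\rho)=\frac{2L}{(p-1)!}\rho^{p-1}$. Forming this model requires $L$.
- **Balls.** The choice $\omega(\rho)=L\,\mathbf 1_{\rho>r_0}$ describes models that are exact on balls of radius $r_0$.

Our algorithm uses neither $\omega$ nor a bound $R$ on the initial distance to $S$. Let $N(\varepsilon)$ be the number of trials it makes before finding $v\in Ax$ with $\|v\|\le\varepsilon$. Let $N^*(\omega,R,\varepsilon)$ be the worst-case number of models needed in infinite dimension by the best deterministic method that knows $\omega$, $R$ and $\varepsilon$. Our main result, Theorem 2, is

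$$N(\varepsilon)\le C\big(N^*(\omega,R,\varepsilon)+\mathcal L\big).$$

The term $\mathcal L$ is logarithmic, and the constant $C$ is the same for all $\omega$. No continuity, concavity or growth condition is imposed on $\omega$.

### 1.1 Newton-like inertial dynamics

Attouch and Peypouquet [4] combined vanishing damping with Yosida regularization, and [2] added the Newton-like term. We discretize the related system

$$\ddot x+\frac5t\dot x+\dot v+\frac2t v=0,\qquad v\in Ax, \tag{3}$$

whose scaling is that of the systems of Boţ, Csetnek and Nguyen [6]. Its first-order form is

$$\dot x=\frac4t(z-x)-v,\qquad \dot z=-\frac14v. \tag{4}$$

In the discretization, $\lambda$ is both the time step and the Yosida index. System (3) serves only as a guide. All our theorems concern algorithms.

### 1.2 Closed-loop control and high-order methods

Monteiro and Svaiter [15] tied the proximal parameter to the length of the step. Attouch, Marques Alves and Svaiter [3] and Lin and Jordan [14] developed this as a closed-loop control. With models of order $p$, the residual rate in [14] is $N^{-p/2}$. An adaptive Newton method with gap rate $N^{-3/2}$ is given in [11].

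Anchoring improved the exponent in 2026, first to $p$ [9] and then to the optimal value $(3p-1)/2$ [12, 21, 22]. The method of [22] has an inner solver, and the matching bounds of [12, 21] hold up to logarithmic factors. We claim no novelty for this exponent. We also owe to these works the observation that an extrapolated point predicts the next resolvent with root-mean-square error of order $N^{-3/2}$; see in particular [21].

For convex minimization the optimal exponent is $(3p+1)/2$; see [1, 16]. Kovalev and Gasnikov [13] and Carmon et al. [7] removed the logarithmic cost of the search for $\lambda$, and [7] adapts to Hölder smoothness. For ball oracles, [8] gives a convex minimization bound of order $(R/r_0)^{2/3}$ up to logarithms.

### 1.3 Contribution

To our knowledge, optimality for all moduli at once is new, even in the convex case. So are the weak convergence and the little-$o$ rate at the exponent $(3p-1)/2$.

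Two arguments lead to the main theorem. First, a rejected step followed by two accepted half steps forces a Lyapunov function to decrease by a definite amount. This gives a weighted square-summability condition on the rejected indices. Second, every sequence satisfying this condition can be turned into a problem that is hard for all deterministic methods. The upper and lower bounds can therefore be compared without computing either.

### 1.4 Organization of the paper

Section 2 defines the algorithm, and Section 3 establishes its convergence properties. Section 4 proves optimality and derives explicit rates. Section 5 treats convex minimization. Two elementary lemmas are in the appendix.

## 2 The closed-loop algorithm

Fix a starting point $x_{\rm in}\in\mathcal H$ and an arbitrary initial index $\bar\lambda>0$. Let $R>0$ satisfy $\operatorname{dist}(x_{\rm in},S)\le R$. We assume that every model supplied is an $\omega$-model.

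Given $y,v\in\mathcal H$ and $\lambda>0$, the **trial** $(y,v,\lambda)$ obtains a model $F_y$ and computes

$$x^+=J_{\lambda(B+F_y)}(y+\lambda v),\qquad v^+=v-\frac{x^+-y}\lambda+F(x^+)-F_y(x^+).$$

Then $v^+\in Ax^+$. The trial is **accepted** if

$$\|x^+-y+\lambda(v^+-v)\|=\lambda\|F(x^+)-F_y(x^+)\|\le\tfrac12\|x^+-y\|, \tag{5}$$

and **rejected** otherwise. This is the relative error test of Solodov and Svaiter [19], applied to $A-v$. A trial uses one model, one resolvent of $B+F_y$ and one further value of $F$. For the Newton model with $B=0$, the resolvent is one linear system.

Define the nonincreasing function

$$r(\lambda)=\inf\{\rho\ge0:\ 2\lambda\,\omega(\rho)>1\}\in[0,\infty].$$

**Lemma 1.** *Let $v'\in Ax'$ and $\rho=\|x'-y\|+\lambda\|v'-v\|$. If the trial $(y,v,\lambda)$ is rejected, then $2\lambda\,\omega(2\rho)>1$. In particular, $r(\lambda)\le2\rho$.*

*Proof.* Let $\bar x=J_{\lambda A}(y+\lambda v)$ and $s=\bar x-y$. Since $v-s/\lambda\in A\bar x$, monotonicity gives
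$$\langle s-(x'-y),\ s-\lambda(v-v')\rangle\le0.$$
Thus $s$ lies in the ball whose diameter joins $x'-y$ and $\lambda(v-v')$, so $\|s\|\le\rho$.

Suppose that $2\lambda\,\omega(2\rho)\le1$. We have
$$\bar x=J_{\lambda(B+F_y)}\big(y+\lambda v+\lambda(F_y(\bar x)-F(\bar x))\big).$$
Nonexpansiveness and (2) give $\|x^+-\bar x\|\le\rho/2$. Hence $\|x^+-y\|\le2\rho$, and (2) implies (5). ∎

**Algorithm (CL).**

*Start.* Make the trials $(x_{\rm in},0,\lambda)$ for $\lambda=\bar\lambda,\bar\lambda/2,\dots$ until one is accepted. Call its output $(x_0,v_0)$, keep its index $\lambda$, and set $z_0=x_{\rm in}$ and $t_0=16\lambda$.

*Attempted step.* From the state $(x_k,v_k,z_k,t_k)$, form the velocity
$$q_k=\frac4{t_k}(z_k-x_k)-v_k$$
and make the trial $(x_k+\lambda q_k,\ v_k,\ \lambda)$. If it is rejected, the state is unchanged. If it is accepted, set
$$(x_{k+1},v_{k+1})=(x^+,v^+),\qquad z_{k+1}=z_k-\frac\lambda4v_{k+1},\qquad t_{k+1}=t_k+\lambda.$$

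*Feedback.* Repeat rounds of at most two attempted steps with the same $\lambda$.

- A round **fails** at its first rejection, and $\lambda$ is then halved. An accepted first step is kept.
- A round **succeeds** if both steps are accepted. Then $\lambda$ is doubled, provided that $32\lambda$ does not exceed the current clock $t_k$.

The rule maintains $\lambda\le t_k/16$. With an exact model,
$$v_{k+1}=A_\lambda\Big(x_k+\frac{4\lambda}{t_k}(z_k-x_k)\Big),$$
so the controlled quantity is indeed a Yosida index. Test (5) compares the model error with the change of velocity $(x^+-x_k)/\lambda-q_k$.

By Lemma 1, applied with $x'$ the zero nearest to $x_{\rm in}$ and $v'=0$, the number $j$ of rejections during the start satisfies

$$j\le1+\log_2^+\big(2\bar\lambda\,\omega(2R)\big). \tag{6}$$

## 3 Convergence properties of (CL)

For a positive sequence $\mu=(\mu_1,\dots,\mu_m)$, put

$$M_i=\mu_1+\dots+\mu_i,\qquad \theta_i=\frac{M_i}{\mu_i}\,r(\mu_i),\qquad \Gamma_r(\mu)=\Big(\sum_{i=1}^m\theta_i^2\Big)^{1/2}. \tag{7}$$

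**Theorem 1.** *Under the assumptions of Sections 1 and 2, (CL) accepts infinitely many steps, $t_k\to\infty$, and the following properties hold.*

*(i) (convergence) The sequence $(x_k)$ converges weakly to a point of $S$.*

*(ii) (pointwise estimates) We have $v_k\in Ax_k$, $\|v_k\|\le30R/t_k$ and $\|v_k\|=o(1/t_k)$.*

*(iii) (rejection estimates) Suppose that $N$ trials have been made after the start, that the rejected ones had indices $\mu_1,\dots,\mu_m$, and that the clock is $t$. Then*
$$N\le4m+24\log_2(t/t_0)+1,\qquad M_m\le t,\qquad \Gamma_r(\mu)\le400R.$$

*Proof.* **Lyapunov analysis.** For $x^*\in S$, set
$$\xi_k=t_kq_k,\qquad E_k=\|\xi_k\|^2+32\|z_k-x^*\|^2.$$
Consider an accepted step. We drop the subscript $k$, mark the next state by $+$, and write $y=x+\lambda q$. Let
$$h=\frac\lambda t\le\frac1{16},\qquad d=4(z-x),\qquad g=t(v^+-v),$$
$$\eta=\frac{y-x^+}h,\qquad e=g-\eta,\qquad \zeta=\xi-g.$$
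Test (5) says that $\|e\|\le\|\eta\|/2$. The update rules give

$$\begin{aligned}x^+-x&=h(\xi-\eta)=h(\zeta+e),&tv^+&=d-\zeta,\\ d^+&=d-h(d+3\zeta+4e),&\xi^+&=\zeta-2h(d+\zeta+2e).\end{aligned} \tag{8}$$

Monotonicity between $x$ and $x^+$ reads $\langle g,\xi-\eta\rangle\ge0$. Therefore

$$\|\zeta\|^2\le\|\xi\|^2-2\langle g,\eta\rangle+\|g\|^2=\|\xi\|^2+\|e\|^2-\|\eta\|^2\le\|\xi\|^2-\tfrac34\|\eta\|^2. \tag{9}$$

Next, $4(z-x^*)=4(x^+-x^*)+d-4h(\zeta+e)$ and $\langle v^+,x^+-x^*\rangle\ge0$. Since $4(z^+-z)=-h(d-\zeta)$,
$$32\|z^+-x^*\|^2-32\|z-x^*\|^2\le-4h\langle d-\zeta,d\rangle+16h^2\langle d-\zeta,\zeta+e\rangle+2h^2\|d-\zeta\|^2.$$
Add the expansion of $\|\xi^+\|^2$ from (8), and use (9). This yields
$$E^+-E\le-\tfrac34\|\eta\|^2-4h(\|\zeta\|^2+\|d\|^2)-8h\langle\zeta,e\rangle+16h^2\|d+e\|^2-10h^2\|d-\zeta\|^2.$$
Because $h\le1/16$,
$$8h|\langle\zeta,e\rangle|\le2h\|\zeta\|^2+\tfrac12\|e\|^2,\qquad 16h^2\|d+e\|^2\le2h\|d\|^2+\tfrac18\|e\|^2.$$
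We conclude that

$$E_{k+1}\le E_k-\delta_k^2,\qquad \delta_k^2:=\tfrac12\|\eta_k\|^2+2h_k\big(\|\zeta_k\|^2+\|d_k\|^2\big). \tag{10}$$

**Estimates.** Take $x^*$ nearest to $x_{\rm in}$. Let $\lambda=t_0/16$, $s=x_0-x_{\rm in}$ and $e'=s+\lambda v_0$, so that $\|e'\|\le\|s\|/2$. Since $\langle v_0,x_0-x^*\rangle\ge0$,
$$0\le\|x_{\rm in}-x^*-\lambda v_0\|^2\le R^2+\|e'\|^2-\|s\|^2\le R^2-\tfrac34\|s\|^2.$$
Also $\xi_0=12s-16e'$, so $\|\xi_0\|\le20\|s\|$. Hence

$$E_k\le E_0\le(24R)^2,\qquad \sum_k\delta_k^2\le(24R)^2. \tag{11}$$

Take the scalar product of $t_kv_k=4(z_k-x_k)-\xi_k$ with $v_k$, and use $\langle v_k,x_k-x^*\rangle\ge0$. We obtain
$$t_k\|v_k\|\le4\|z_k-x^*\|+\|\xi_k\|\le\sqrt{3E_k/2}\le30R.$$

Apply Lemma 1 with $(x',v')=(x_k,v_k)$. Then $\rho=\lambda\|q_k\|\le3R/2$, so every attempted step with $2\lambda\,\omega(3R)\le1$ is accepted. The index therefore stays bounded away from zero. Every run of consecutive failed rounds is finite, and $t_k\to\infty$.

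**The rejected steps.** Consider the last rejection in a maximal run of failed rounds. Say it occurs at state $k$ with index $2\lambda$, and thus with predicted point $Y=x_k+2\lambda q_k$. The next round accepts two steps of size $\lambda$, so
$$x_{k+2}-Y=\lambda(q_{k+1}-q_k)-h_k\eta_k-h_{k+1}\eta_{k+1}.$$
By (8),
$$t_{k+1}(q_{k+1}-q_k)=-(1+h_k)g_k-h_k(2d_k+3\zeta_k+4e_k).$$
The norm of the right side is at most $2\|\eta_k\|+\sqrt{13/32}\,\delta_k\le4\delta_k$. Moreover, for $i=k,k+1$,
$$\lambda\|v_{i+1}-v_i\|\le\tfrac32h_i\|\eta_i\|,\qquad h_i\le h_k.$$
It follows that
$$\|x_{k+2}-Y\|+2\lambda\|v_{k+2}-v_k\|\le4h_k\big(\delta_k+\|\eta_k\|+\|\eta_{k+1}\|\big)\le10h_k(\delta_k+\delta_{k+1}).$$
Apply Lemma 1 to the rejected trial, with $(x',v')=(x_{k+2},v_{k+2})$. This gives

$$\frac{t_k}{2\lambda}\,r(2\lambda)\le10(\delta_k+\delta_{k+1}). \tag{12}$$

Let $T_i$ be the clock at the $i$th rejection. Within a run of failed rounds, $T_i\,r(\mu_i)/\mu_i$ at least doubles from one rejection to the next. The sum of its squares over the run is therefore at most $4/3$ times the last square. Different runs are followed by disjoint pairs of accepted steps. So (11) and (12) give

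$$\sum_i\Big(\frac{T_i}{\mu_i}r(\mu_i)\Big)^2\le\frac43\cdot200\,(24R)^2\le(400R)^2. \tag{13}$$

The $i$th rejection lowers the index by $\mu_i/2$. A doubling raises it by half the time gained in that round. Since the index remains positive,
$$0<\frac{t_0}{16}-\frac{M_i}2+\frac{T_i-t_0}2.$$
Thus $M_i\le T_i$. With (13), this proves the last two bounds of (iii).

Let $a$ and $b$ count the successful rounds with and without doubling. The current index is $2^{a-m}t_0/16\le t/16$, so $a\le m+\log_2(t/t_0)$. A successful round without doubling multiplies the clock by more than $16/15$, so $b\le11\log_2(t/t_0)$. Since $N\le2(m+a+b)+1$, (iii) follows.

**The limit.** By (8), (9) and (10), there is an absolute constant $C$ such that
$$\|\xi_{k+1}\|^2\le\|\xi_k\|^2+C\delta_k^2,\qquad \|d_{k+1}\|^2\le\|d_k\|^2+C\delta_k^2.$$
Hence $\|\xi_k\|$ and $\|d_k\|$ converge. We also have $\xi_k-\zeta_k=g_k\to0$ and $\sum h_k(\|\zeta_k\|^2+\|d_k\|^2)<\infty$. Since $t_k\to\infty$, $\sum h_k=\infty$, so both limits are zero.

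Thus $t_kv_k=d_k-\xi_k\to0$, which completes (ii), and $z_k-x_k\to0$. For every $x^*\in S$, the sequence $E_k$ converges, and therefore so does $\|x_k-x^*\|$. As $v_k\to0$, maximal monotonicity puts every weak cluster point of $(x_k)$ in $S$. Opial's lemma gives (i). ∎

## 4 Optimality of the feedback

An oracle call at $y$ returns an arbitrary $\omega$-model $F_y$. Since $F_y(y)=F(y)$, a trial can be carried out with two calls.

Define $N^*(\omega,R,\varepsilon)$ as the least number of calls with which a deterministic method can guarantee an output $x$ with $\|F(x)\|\le\varepsilon$. The guarantee must hold for every monotone continuous $F$ on $\ell^2$ with a zero of norm at most $R$, and for all admissible answers. The method may depend on $\omega,R,\varepsilon$ and may perform unlimited computation with the models.

Let $N(\varepsilon)$ count all trials of (CL), including the start, until $\|v_k\|\le\varepsilon$. Set
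$$\mathcal L=1+\log^+\big(\bar\lambda\,\omega(2R)\big)+\log^+\frac R{\bar\lambda\varepsilon}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every nondecreasing $\omega$, every problem (1) with $\omega$-models and $\operatorname{dist}(x_{\rm in},S)\le R$, and every $\varepsilon>0$,*
$$N(\varepsilon)\le C\big(N^*(\omega,R,\varepsilon)+\mathcal L\big).$$

The proof rests on a converse to Theorem 1(iii). It uses the resisting oracle technique of Nemirovski and Yudin [17].

**Proposition 1.** *Let $0<\mu_1\le\dots\le\mu_n$ satisfy $\Gamma_r(\mu)\le R/8$. Then $N^*(\omega,R,\varepsilon)\ge n$ whenever $\varepsilon<R/(8M_n)$.*

*Proof.* **The operator.** Let $u_1,\dots,u_n$ be orthonormal, and write $x^k=\langle x,u_k\rangle$. Put
$$r_k=r(\mu_k),\quad w_k=\sqrt{\mu_k},\quad a_k=\frac{2r_k}{w_k},\quad D=\frac R{2\sqrt{M_n}},\quad b_k=D+\sum_{i=k}^na_i.$$
Define

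$$X_0=0,\qquad X_k=\frac{x^k}{w_k}-b_k,\qquad U_k=\min_{0\le i\le k}X_i, \tag{14}$$

and
$$F^{(k)}(x)=\sum_{i=1}^k\frac{U_i-U_{i-1}}{4w_i}\,u_i,\qquad F=F^{(n)}.$$

Each $F^{(k)}$ is continuous. To see that it is monotone, note that $U_i-U_{i-1}\le0$, that $X_i-U_i\ge0$, and that their product is zero. If $\Delta$ denotes the difference of values at two points, it follows that
$$\Delta(U_i-U_{i-1})\,\Delta(X_i-U_i)\ge0.$$
Hence
$$4\langle\Delta F^{(k)},\Delta x\rangle\ge\sum_{i\le k}(\Delta U_i-\Delta U_{i-1})\,\Delta U_i\ge\tfrac12(\Delta U_k)^2\ge0.$$

At $x^*=\sum w_kb_ku_k$, all the $X_k$ vanish, so $F(x^*)=0$. By Lemma 2,

$$\|x^*\|\le D\sqrt{M_n}+2\Big(\sum_k\frac{M_k^2a_k^2}{\mu_k}\Big)^{1/2}=\frac R2+4\Gamma_r(\mu)\le R. \tag{15}$$

If $x^n=0$, then $\langle F(x),\sum w_ku_k\rangle=U_n/4\le-D/4$. Consequently

$$\|F(x)\|\ge\frac D{4\sqrt{M_n}}=\frac R{8M_n}. \tag{16}$$

**The models.** Let $k<n$, and suppose that $y^i=0$ for all $i\ge k$. Put $\rho=\|x-y\|$. For $i>k$ we have $w_i\ge w_k$ and $b_k-b_i\ge a_k$, so
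$$U_k-X_i\le X_k-X_i\le\frac{2(\rho-r_k)}{w_k}.$$
The increments of $U$ all have the same sign. Therefore
$$\|F(x)-F^{(k)}(x)\|\le\frac{U_k-U_n}{4w_k}\le\frac{(\rho-r_k)_+}{2\mu_k}\le\rho\,\omega(\rho).$$
The last step holds because $\rho>r_k$ implies $\omega(\rho)>1/(2\mu_k)$. Thus $F^{(k)}$ is an $\omega$-model of $F$ at $y$.

**The oracle.** Consider a method with queries $y_1,\dots,y_{n-1}$ and output $y_n$. Once $y_k$ is known, choose a unit vector $u_k$ orthogonal to $y_1,\dots,y_k$ and $u_1,\dots,u_{k-1}$. For $k<n$, answer with $F^{(k)}$, which depends only on $u_1,\dots,u_k$. These answers are admissible for the final operator $F$, and (16) applies to $y_n$. ∎

*Proof of Theorem 2.* If $\|v_0\|\le\varepsilon$, use (6). Otherwise, consider the state just before the last counted trial. Its residual exceeds $\varepsilon$, so its clock is less than $30R/\varepsilon$. Recall that $t_0=16\cdot2^{-j}\bar\lambda$. By (6) and Theorem 1, the indices rejected since the start satisfy

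$$N(\varepsilon)\le4m+C\mathcal L,\qquad M_m<\frac{30R}\varepsilon,\qquad\Gamma_r(\mu)\le400R. \tag{17}$$

Let $C_0=2\cdot3200^2$ and $n=\lfloor m/C_0\rfloor$. If $n\ge1$, Lemma 3 provides a nondecreasing sequence of length $n$ with $\Gamma_r\le R/8$ and sum less than $R/(8\varepsilon)$. Proposition 1 gives $N^*\ge n$. In all cases $m\le C_0(N^*+1)$, and (17) completes the proof. ∎

We now derive explicit rates. Below, $c$ and $C$ denote positive absolute constants, and $C_p$ depends only on $p$.

**Corollary 1.** *Suppose that $\omega(\rho)\le\kappa+L\rho^{p-1}$, where $\kappa\ge0$, $L>0$ and $p>1$ is real. Then*
$$N(\varepsilon)\le C\frac{\kappa R}\varepsilon+C_p\Big(\frac{LR^p}\varepsilon\Big)^{2/(3p-1)}+C\mathcal L.$$
*If $\kappa=0$, then on each fixed problem the current residual after $N$ trials is $o(N^{-(3p-1)/2})$.*

*Proof.* At most $4\kappa M_m$ rejections have $\kappa\mu_i>1/4$. Let $m'$ be the number of the others, and suppose that $m'>0$. They satisfy $r(\mu_i)^{p-1}\ge1/(4L\mu_i)$, that is,
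$$1\le(4L)^{1/p}\,\mu_iM_i^{1/p-1}\,\theta_i^{1-1/p}.$$
At least half of them have $\theta_i\le400R\sqrt{2/m'}$. Sum over these, using $\sum\mu_iM_i^{1/p-1}\le pM_m^{1/p}$, to obtain

$$(m'/2)^{(3p-1)/2}\le4p^pL(400R)^{p-1}M_m. \tag{18}$$

The first claim follows from (17). If $\kappa=0$, then (18) and Theorem 1(iii) give $N=O(t^{2/(3p-1)})$. Theorem 1(ii) now gives the second claim. ∎

For the Newton model, optimality also holds when the oracle must return true derivatives. The exponent in the Lipschitz case is known [12, 21].

**Corollary 2.** *Let $\omega\not\equiv0$ be concave and nondecreasing. Suppose that $F$ is differentiable, with $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$ for all $x,y$. For an integer $n\ge1$, put*
$$\varepsilon_n=\frac Rn\,\omega\big(Rn^{-3/2}\big).$$
*With the Newton model, $N(\varepsilon_n)\le C(n+\mathcal L)$. Over this class on $\ell^2$, with $B=0$, no deterministic method using $n-1$ evaluations of $(F,F')$ guarantees a residual below $\varepsilon_n/2$.*

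*Proof.* Let $\rho_0=Rn^{-3/2}$ and $\kappa=\omega(\rho_0)$. Concavity and monotonicity give
$$\kappa\min(1,\rho/\rho_0)\le\omega(\rho)\le\kappa(1+\rho/\rho_0).$$
The upper bound follows from Corollary 1 with $p=2$.

For the lower bound, let $\psi(0)=0$ and $\psi'(s)=\min(1,s_+/\rho_0)$. Define
$$\Phi(x)=n\rho_0u_1+\sum_{k<n}\psi(x^k)u_{k+1},\qquad F=\kappa(I-\Phi).$$
The map $\Phi$ is nonexpansive, so $F$ is monotone. The modulus of continuity of $F'$ is at most $\kappa\min(1,\rho/\rho_0)$. The zero of $F$ lies in the span of the $u_k$ and has coordinates in $[0,n\rho_0]$, so its norm is at most $R$.

If $y^i=0$ for $i\ge k$, then $F(y)$ and $F'(y)$ depend only on $y$ and $u_1,\dots,u_k$. The choice of vectors in Proposition 1 therefore forces an output with $x^n=0$. Since $\psi(s)\ge s-\rho_0/2$,
$$\Big\langle\Phi(x)-x,\sum_ku_k\Big\rangle\ge\frac{n\rho_0}2.$$
Hence $\|F(x)\|\ge\kappa\sqrt n\,\rho_0/2=\varepsilon_n/2$. ∎

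**Corollary 3.** *Let $\omega(\rho)=L\,\mathbf 1_{\rho>r_0}$ with $0<r_0\le R$, and let $\ell=\log(LR/\varepsilon)\ge1$. Then*
$$N(\varepsilon)\le C\big((R\ell/r_0)^{2/3}+\mathcal L\big).$$
*If $2\log(16R/r_0)\le\ell\le R^2/(128r_0^2)$, then $N^*(\omega,R,\varepsilon)\ge c\,(R\ell/r_0)^{2/3}$.*

*Proof.* Rejected indices satisfy $\mu_i>1/(2L)$ and $r(\mu_i)=r_0$. By (17),
$$\sum_i\frac{\mu_i}{M_i}\le1+\log\frac{M_m}{\mu_1}\le6+\ell.$$
Hölder's inequality gives
$$m\le\Big(\sum_i\frac{\mu_i}{M_i}\Big)^{2/3}\Big(\sum_i\frac{M_i^2}{\mu_i^2}\Big)^{1/3}\le\Big(\frac{400R(6+\ell)}{r_0}\Big)^{2/3}.$$

Conversely, take $q=(R^2/(128r_0^2\ell))^{1/3}\ge1$, $n=\lfloor q\ell/2\rfloor$ and $\mu_i=e^{i/q}/L$. Then $M_i/\mu_i\le2q$, so
$$\Gamma_r(\mu)^2\le4nq^2r_0^2\le R^2/64,\qquad 8M_n\le16q\,e^{\ell/2}/L<R/\varepsilon.$$
Proposition 1 applies. ∎

## 5 The convex case

Let $F=\nabla f$ with $f$ convex and continuously differentiable. Let $B=\partial\phi$ with $\phi$ proper, convex and lower semicontinuous, and put $\Psi=f+\phi$. We apply the same feedback to the accelerated proximal scheme of Güler [10] and Monteiro and Svaiter [16]. This scheme derives from Nesterov's method [18] and discretizes the system of Su, Boyd and Candès [20].

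**Algorithm (CL)-convex.** Set $x_0=z_0=x_{\rm in}$ and $t_0=0$. To attempt a step of size $\tau$, form
$$a=(t_k+\tau)^2-t_k^2,\qquad y=\frac{t_k^2x_k+az_k}{(t_k+\tau)^2},$$
and make the trial $(y,0,4\tau^2)$. If it is accepted, set
$$(x_{k+1},v_{k+1})=(x^+,v^+),\qquad z_{k+1}=z_k-av_{k+1},\qquad t_{k+1}=t_k+\tau.$$
Begin with $\tau=\sqrt{\bar\lambda}/2$ and halve it until the first acceptance. Then proceed by rounds, halving $\tau$ after each failed round and doubling it after each successful one.

Let $N_c(\varepsilon)$ count the trials until $\Psi(x_k)-\min\Psi\le\varepsilon$. Define $N_c^*$ as we defined $N^*$, for the task $f(x)-\min f\le\varepsilon$. Its oracle returns a convex $C^1$ function $f_y$ such that $f_y(y)=f(y)$ and $\nabla f_y$ is an $\omega$-model of $\nabla f$. Let $\mathcal L_c$ be $\mathcal L$ with $R/\varepsilon$ replaced by $R^2/\varepsilon$.

**Theorem 3.** *In this setting, with $\omega$-models and $\operatorname{dist}(x_{\rm in},S)\le R$, we have for every nondecreasing $\omega$ and every $\varepsilon>0$*
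$$N_c(\varepsilon)\le C\big(N_c^*(\omega,R,\varepsilon)+\mathcal L_c\big).$$
*If $\omega(\rho)\le L\rho^{p-1}$ with $p>1$, then $N_c(\varepsilon)\le C_p(LR^{p+1}/\varepsilon)^{2/(3p+1)}+C\mathcal L_c$.*

*Proof.* **Lyapunov analysis.** With $x^*$ nearest to $x_{\rm in}$, we use the energy of [16],
$$E_k=t_k^2\big(\Psi(x_k)-\min\Psi\big)+\tfrac12\|z_k-x^*\|^2,$$
whose first term is read as zero when $k=0$. For an accepted step, write $s_k=x_{k+1}-y$ and $\lambda=4\tau^2$. Then $a^2\le\lambda t_{k+1}^2$. The subgradient inequality at $x_{k+1}$ and (5) give
$$E_{k+1}-E_k\le t_{k+1}^2\langle v_{k+1},s_k\rangle+\frac{a^2}2\|v_{k+1}\|^2\le-\frac{3t_{k+1}^2}{8\lambda}\|s_k\|^2.$$
With $\delta_k=t_{k+1}\|s_k\|/\tau$, we obtain

$$\Psi(x_k)-\min\Psi\le\frac{R^2}{2t_k^2},\qquad\|z_k-x^*\|\le R,\qquad\sum_k\delta_k^2\le\frac{16}3R^2. \tag{19}$$

Since $a\ge\tau t_{k+1}$, we have $t_{k+1}^2\|s_k\|\le3aR$. Thus
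$$t_{k+1}^2\|x_{k+1}-x^*\|\le t_k^2\|x_k-x^*\|+4aR.$$
All iterates and predicted points therefore lie within $4R$ of $x^*$. By Lemma 1, a trial is accepted when $2\lambda\,\omega(8R)\le1$. In particular, every run of failed rounds is finite.

**The rejected steps.** Suppose that a step $2\tau$ from state $k$, with predicted point $Y$, is rejected, and that two steps $\tau$ are then accepted. Let $a,a'$ be their weights and $\lambda=4\tau^2$. Direct substitution gives
$$t_{k+2}^2(x_{k+2}-Y)=t_{k+1}^2s_k-aa'v_{k+1}+t_{k+2}^2s_{k+1}.$$
We have $aa'\le\lambda t_{k+2}^2$, and $\lambda\|v_{i+1}\|\le\frac32\|s_i\|$ for $i=k,k+1$. Hence
$$\|x_{k+2}-Y\|+4\lambda\|v_{k+2}\|\le7\big(\|s_k\|+\|s_{k+1}\|\big).$$
Put $\tilde r(\tau)=r(4\tau^2)$. Lemma 1 gives
$$\frac{t_k}{2\tau}\,\tilde r(2\tau)\le7(\delta_k+\delta_{k+1}).$$

Let $\mu_1,\dots,\mu_m$ be the step sizes rejected after the first acceptance, and $T_i$ the corresponding clocks. Summing over runs as in (13),
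$$\sum_i\big(T_i\,\tilde r(\mu_i)/\mu_i\big)^2\le700R^2.$$
The balance of halvings and doublings now gives $M_i\le T_i+t_1\le2T_i$. After the first acceptance the step never exceeds the clock. So at most $4m+2\log_2(t/t_1)+1$ further trials have been made when the clock is $t$, and (6) still bounds the initial rejections. Stopping just before the last counted trial and using (19), we find

$$N_c(\varepsilon)\le4m+C\mathcal L_c,\qquad M_m<\frac{2R}{\sqrt\varepsilon},\qquad\Gamma_{\tilde r}(\mu)\le400R. \tag{20}$$

**The lower bound.** Let $\mu_1\le\dots\le\mu_n$ now be any positive sequence with $\Gamma_{\tilde r}(\mu)\le R/8$. Define $w_k$, $D$ and $X_k$ as in Proposition 1, with $r_k=\tilde r(\mu_k)$. Put $\mu_0=\mu_n$ and
$$f^{(k)}(x)=\sum_{i=0}^{k-1}\frac{(X_i-X_{i+1})_+^2}{64\mu_i},\qquad f=f^{(n)}.$$
These functions are convex and $C^1$. By (15), $f$ attains its minimum $0$ at a point of norm at most $R$. If $x^n=0$, then $X_0-X_n\ge D$, and the Cauchy–Schwarz inequality gives
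$$f(x)\ge\frac{D^2}{64M_n}=\frac{R^2}{256M_n^2}.$$

Suppose that $y^i=0$ for all $i\ge k$, where $k\ge1$, and let $\rho=\|x-y\|$. Then $f^{(k)}(y)=f(y)$, and
$$\nabla(f-f^{(k)})(x)=\sum_{i=k}^{n-1}\beta_i\Big(u_i-\frac{w_i}{w_{i+1}}u_{i+1}\Big),\qquad 0\le\beta_i\le\frac{(|x^i|+|x^{i+1}|-2r_i)_+}{32\mu_i^2}.$$
If $\beta_i>0$, then $\rho>r_i$, so $\omega(\rho)>1/(8\mu_i^2)$. Hence $\beta_i\le\frac14\omega(\rho)(|x^i|+|x^{i+1}|)$. The displayed gradient has norm at most $2(\sum\beta_i^2)^{1/2}\le\rho\,\omega(\rho)$.

Thus $f^{(k)}$ is an admissible answer at $y$. The oracle of Proposition 1 shows that $N_c^*\ge n$ whenever $M_n<R/(16\sqrt\varepsilon)$. Applying Lemma 3 to (20), with $C_0$ as before, proves the first claim.

Finally, if $\omega(\rho)\le L\rho^{p-1}$, then $\tilde r(\mu)^{(p-1)/2}\ge1/(4\sqrt L\,\mu)$. The derivation of (18) applies with $p$ replaced by $(p+1)/2$ and $L$ by $\sqrt L$. It gives
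$$m^{(3p+1)/4}\le C_p\sqrt L\,R^{(p-1)/2}M_m,$$
and (20) yields the second claim. ∎

## 6 Conclusion, perspective

A single feedback on the Yosida index matches the best deterministic method for every modulus of model error, up to an absolute factor and an additive logarithmic term. This holds for monotone inclusions and for convex minimization. In both cases the quantity (7) controls the upper and the lower bound.

The results have three limitations. The constants are large, and we have not tried to reduce them. We count trials, not the work inside a resolvent of $B+F_y$. Optimality refers to the class described by $\omega$, so additional structure can allow faster methods; see [23] for Newton models under higher smoothness.

It would be interesting to treat noisy models, randomized lower bounds, and a feedback that also gives local superlinear convergence.

## A Auxiliary results

The first lemma is a classical inequality of Hardy–Copson type.

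**Lemma 2.** *Let $\mu_k>0$, $a_k\ge0$ and $c_k=\sum_{i=k}^na_i$. Then*
$$\sum_k\mu_kc_k^2\le4\sum_k\frac{M_k^2a_k^2}{\mu_k}.$$

*Proof.* With $c_{n+1}=0$, summation by parts gives
$$\sum_k\mu_kc_k^2=\sum_kM_k(c_k^2-c_{k+1}^2)\le2\sum_kM_ka_kc_k.$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $r$ be nonnegative and nonincreasing. Let $\mu$ be a positive sequence of length $m$ with $\Gamma_r(\mu)<\infty$, and let $1\le n\le m$. There is a nondecreasing positive sequence $\mu'$ of length $n$ such that*
$$\Gamma_r(\mu')^2\le\frac{2n}m\Gamma_r(\mu)^2,\qquad\sum_i\mu_i'\le\frac{2n}mM_m.$$

*Proof.* Keep the $n$ terms with the smallest values of $\theta_i^2/\Gamma_r(\mu)^2+\mu_i/M_m$, omitting the first ratio if $\Gamma_r(\mu)=0$. These $n$ values sum to at most $2n/m$. Deleting terms can only lower the partial sums, so the subsequence satisfies both bounds.

It remains to show that sorting does not increase $\Gamma_r$. The function $\varphi(s)=r(s)^2/s^2$ is nonincreasing. Suppose that $s>s'$ are consecutive terms, in this order, preceded by terms of sum $M$. Put $P=(M+s+s')^2$. Exchanging the two terms lowers $\Gamma_r^2$ by
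$$\big(P-(M+s')^2\big)\varphi(s')-\big(P-(M+s)^2\big)\varphi(s)\ge0.\qquad∎$$
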